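\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
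\newcommand{\cV}{\mathcal{V}}
\newcommand{\poly}{\mathrm{poly}}

\title[Secure State-Reconstruction Above an Observability Threshold]{The Complexity of Secure State-Reconstruction Above an Observability Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Secure state-reconstruction asks for a state of a linear system that agrees with the measurements of as many sensors as possible. Mao, Mitra, Sundaram and Tabuada proved this problem NP-hard, and solved it in polynomial time when at most $s$ sensors are attacked and every eigenvalue is observable by $2s+1$ sensors. We give a deterministic algorithm that solves every noiseless instance with rational data in time $(\gamma+1)^{\max\{0,s-\sigma\}}$ times a fixed polynomial. Here $\gamma$ is the largest geometric multiplicity of an eigenvalue, and $\sigma$ is an index, computable in polynomial time, that is at least the smallest number of sensors observing an eigenvalue. The problem is therefore in polynomial time for $s\le\sigma+O(1)$, whatever the value of $\gamma$. Unless $\mathrm{FPT}=\mathrm{W}[2]$, the term $O(1)$ cannot be replaced by any computable, nondecreasing and unbounded function of $\sigma$. For every fixed $\varepsilon>0$, the case $s\le\sigma+\sigma^{\varepsilon}$ is NP-hard even with distinct eigenvalues and scalar sensors. Finally, when $\gamma$ is at most a constant $g$, the problem parameterized by the number of attacks above the sparse observability threshold is equivalent to the hitting set problem for sets of size at most $g+1$.
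\end{abstract}

\maketitle

\section{INTRODUCTION}

An adversary who controls some of the sensors of a cyber-physical system can make them report anything. The defender must then find a state, together with a smallest set of sensors whose measurements have to be discarded to account for it. This is the Secure State-Reconstruction (SSR) problem.

The question of when the true state can be recovered is settled. Let $d$ be the smallest number of sensors whose removal destroys observability. Every attack on $s$ sensors can be corrected exactly when $d\ge 2s+1$, a property called $2s$-sparse observability \cite{Fawzi,ShoukryTabuada}. The available methods include exhaustive search \cite{Chong}, convex relaxation \cite{Fawzi} and satisfiability solvers \cite{SMT}.

The cost of the computation was studied by Mao, Mitra, Sundaram and Tabuada \cite{Mao}. They proved that SSR is NP-hard, using systems whose state matrix is the identity. They also proved that it can be solved in polynomial time if $e\ge 2s+1$, where $e$ is the smallest number of sensors that individually observe an eigenvalue. When the largest geometric multiplicity $\gamma$ of an eigenvalue is $1$, one has $e=d$, so their algorithm covers all $2s$-sparse observable systems of this kind. Tan, Ong, Tabuada and Ames \cite{Tan} extended the method to $e\ge s+1$, at a cost exponential in the number of eigenvalues. Testing sparse observability is coNP-complete \cite{Mao}, although Zhang, Xia and Liu \cite{Zhang} compute $d$ in polynomial time for bounded $\gamma$.

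We replace these separate cases by one running time that holds for all systems. It is expressed through a fractional version $\sigma$ of $e$, in which a sensor receives credit for the part of an eigenspace that it sees. This index can be computed in polynomial time and satisfies
\[
\max\{e,\,d/\gamma\}\le\sigma\le d .
\]
Throughout, the data are rational and the unattacked measurements are exact. Writing $s^*\le s$ for the optimal value of the SSR problem, we prove the following.
\begin{enumerate}
\item Every instance of SSR can be solved deterministically in time $(\gamma+1)^{\max\{0,s^*-\sigma\}}$ times a polynomial of absolute degree (Theorem~\ref{thm:main}). In particular, the hypothesis $e\ge 2s+1$ of \cite{Mao} can be weakened to $\sigma\ge s-c$ for any constant $c$.
\item Unless $\mathrm{FPT}=\mathrm{W}[2]$, the constant $c$ cannot be replaced by a computable, nondecreasing and unbounded function of $\sigma$. Moreover, for fixed $\varepsilon>0$, SSR is NP-hard for $s^*\le\sigma+\sigma^\varepsilon$, even with distinct eigenvalues and scalar sensors (Theorem~\ref{thm:hard}).
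\item One can test $s$-sparse observability in time $\binom{\gamma+k}{k}$ times a polynomial, where $k=\max\{0,\lceil s-\sigma\rceil\}$ (Theorem~\ref{thm:check}).
\item For $\gamma\le g$ with $g$ fixed, explaining the measurements by $d+k$ attacks has the same complexity, up to polynomial factors, as hitting a family of sets of size at most $g+1$ with $k$ elements. Approximation guarantees transfer in both directions as well (Theorem~\ref{thm:equiv}).
\end{enumerate}

The algorithm behind the first result has three stages. The first is a vote in which the ballots are matrices: all states that contradict fewer than $\sigma$ sensors appear as joint eigenvalues. If there is no such state, the second stage produces candidate sets of at least $\sigma$ sensors, one of which lies inside an optimal solution. The third stage finds the remaining sensors by branching. The main difficulty is to keep the cost of the second stage polynomial in $\sigma$. We do this with a deletion--contraction inequality for subspaces (Lemma~\ref{lem:count}).

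Several ingredients come from other areas. The inequalities defining $\sigma$ are those of subspace designs \cite{GK} and of the Brascamp--Lieb finiteness criterion \cite{BCCT}. Garg, Gurvits, Oliveira and Wigderson \cite{GGOW} tested such inequalities through non-commutative rank, and related conditions appear in robust subspace recovery \cite{HM,CK}. The closest work on the range $s^*<\sigma$ concerns folded Reed--Solomon codes, for which Srivastava \cite{Sri} and Chen and Zhang \cite{CZ} bounded the list size, and Ashvinkumar, Habib and Srivastava \cite{AHS} gave a randomized fully polynomial decoder. Their arguments carry over to that range. Our first stage is a deterministic alternative, and the range $s^*\ge\sigma$ lies outside their results. The third stage uses an analogue for linear systems of a Helly-type theorem of Domokos and Szab\'o \cite{DS}.

Sections~\ref{sec:prelim} and~\ref{sec:form} fix the notation and define the problem and the index. Section~\ref{sec:hard} contains the lower bounds. Section~\ref{sec:decomp} splits an instance into layers, and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:check} treats sparse observability, Section~\ref{sec:hitting} treats bounded geometric multiplicity, and Section~\ref{sec:concl} concludes.

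\section{PRELIMINARIES AND NOTATIONS}\label{sec:prelim}

Vector spaces are over $\QQ$ unless they are said to be complex, and subspaces are given by bases. All algorithms are deterministic, and time is counted in bit operations. The symbol $\poly$ stands for a polynomial in the bit length of the input. Its degree is an absolute constant, except in Section~\ref{sec:hitting}. Linear systems can be solved, and univariate polynomials can be factored over $\QQ$, in polynomial time \cite{LLL}. For the classes FPT and W[2], see \cite{Cygan}. We will use the elementary bounds
\begin{equation}\label{eq:binom}
\binom{\gamma+k}{k}\le\min\{(\gamma+1)^k,\,(k+1)^\gamma\}.
\end{equation}

Let $\mathcal{B}$ be a linear space of linear maps $\QQ^m\to\QQ^{m'}$. For a subspace $Z\subseteq\QQ^m$, let $\mathcal{B}(Z)$ be the sum of the images of $Z$ under the members of $\mathcal{B}$. We call $Z$ \emph{shrunk} if $\dim\mathcal{B}(Z)<\dim Z$.

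\begin{theorem}[{Ivanyos, Qiao and Subrahmanyam \cite[Theorem 1.5]{IQS}}]\label{thm:IQS}
Given a basis of $\mathcal{B}$, one can decide in polynomial time whether $\mathcal{B}$ has a shrunk subspace. If it has none, one can compute in polynomial time a positive integer $h\le m+1$ and an injective element of $\mathcal{B}\otimes\QQ^{h\times h}$.
\end{theorem}

The theorem is stated in \cite{IQS} for square matrices of any non-commutative rank. The form above follows by padding with zeros.

\section{PROBLEM FORMULATION}\label{sec:form}

\subsection{System Model}
We use the model of \cite{Mao}:
\[
\bx(k+1)=\bA\bx(k),\qquad \mathbf{y}_i(k)=\bC_i\bx(k)+\mathbf{e}_i(k),\qquad i\in\cV=\{1,\dots,N\},
\]
where $\bA\in\QQ^{n\times n}$ and $\bC_i\in\QQ^{p_i\times n}$. The signal $\mathbf{e}_i$ is arbitrary if sensor $i$ is attacked, and zero otherwise. The largest geometric multiplicity of a complex eigenvalue of $\bA$ is denoted by $\gamma$.

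The matrix $\cO_i$ stacks $\bC_i,\bC_i\bA,\dots,\bC_i\bA^{\tau_i-1}$, where the observability index $\tau_i$ is the length at which the rank stops growing. The vector $\bY_i$ stacks $\mathbf{y}_i(0),\dots,\mathbf{y}_i(\tau_i-1)$. The subspace $K_i=\ker\cO_i$ is $\bA$-invariant. For $I\subseteq\cV$ we put $K_I=\bigcap_{i\in I}K_i$, with $K_\emptyset=\QQ^n$.

\subsection{The Secure State-Reconstruction Problem}
The sensors that contradict a state $\bx$ form the set
\[
\cE(\bx)=\{i\in\cV:\cO_i\bx\ne\bY_i\}.
\]
A set of sensors is \emph{consistent} if some state is contradicted by none of them. An \emph{explanation} is the complement of a consistent set.

\begin{problem}[Secure state-reconstruction \cite{Mao}]\ \\
\textbf{Input:} Rational matrices $\bA$, $\bC_i$ and rational vectors $\bY_i$, for $i\in\cV$.\\
\textbf{Question:} Find a state $\bx$ that minimizes $|\cE(\bx)|$.
\end{problem}

We denote the minimum by $s^*$. A rational linear system with a real solution has a rational one, so it suffices to consider rational states. If at most $s$ sensors are attacked, then $s^*\le s$. As in \cite{Mao}, the problem does not presuppose that the minimizer is unique.

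\subsection{Sparse, Eigenvalue and Fractional Observability}
Let $d$ be the least size of a set $J$ with $K_{\cV\setminus J}\neq\{0\}$. The system is \emph{$s$-sparse observable} if $d>s$. Sensor $i$ \emph{observes} the eigenvalue $\lambda$ if $\bC_i$ is injective on $\ker(\bA-\lambda\bI)\subseteq\CC^n$. Let $e$ be the minimum, over all eigenvalues, of the number of observing sensors. The sparse and eigenvalue observability indices of \cite{Mao} are $d-1$ and $e-1$.

\begin{definition}[Fractional observability index]
We set
\[
\sigma=\min_{\lambda\in sp(\bA)}\ \min_{\{0\}\ne U\subseteq\ker(\bA-\lambda\bI)}\ \sum_{i\in\cV}\frac{\dim\bC_iU}{\dim U},
\]
where $sp(\bA)$ is the spectrum of $\bA$ and $U$ ranges over complex subspaces.
\end{definition}

On an eigenspace, $\bC_i$ and $\cO_i$ have the same kernel, so either can be used in the definition.

\begin{proposition}\label{prop:compare}
We have $\max\{e,d/\gamma\}\le\sigma\le d$.
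\end{proposition}

\begin{proof}
Let $U$ be a nonzero subspace of $\ker(\bA-\lambda\bI)$. Each sensor observing $\lambda$ contributes $1$ to the sum. At least $d$ sensors do not vanish on $U$, and each of them contributes at least $1/\gamma$. This proves the lower bound. For the upper bound, choose $J$ with $|J|=d$ and $K_{\cV\setminus J}\ne\{0\}$. The complexification of this invariant subspace contains an eigenvector, and we take $U$ to be its span.
\end{proof}

\begin{example}\label{ex:one}
Let $\bA=\bI_n$ and $N=n\ge2$, and let sensor $i$ measure every coordinate except the $i$-th. Then $e=0$, $\gamma=n$ and $d=n-1$. A subspace of dimension $r$ contains at most $r$ unit vectors, so $\sum_i\dim\bC_iU\ge nr-r$. Hence $\sigma=n-1$, although both lower bounds in Proposition~\ref{prop:compare} are smaller than $1$.
\end{example}

\section{SSR IS HARD JUST ABOVE THE THRESHOLD}\label{sec:hard}

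All our lower bounds come from one reduction, which starts from the following problem.

\begin{problem}[Hitting set]\ \\
\textbf{Input:} A hypergraph $\cH$ with vertices $1,\dots,v$ and nonempty edges $H_1,\dots,H_q$.\\
\textbf{Question:} Find a smallest set of vertices that meets every edge.
\end{problem}

We write $\kappa(\cH)$ for the optimum. Vertices of singleton edges are forced and isolated vertices are useless. We may therefore assume that $q\ge1$, that every edge has at least two vertices, and that every vertex lies in an edge.

\begin{lemma}\label{lem:reduction}
Given such a hypergraph and an integer $m\ge0$, one can construct, in time polynomial in $m$ and the size of $\cH$, an SSR instance with
\[
\gamma=\max_j|H_j|-1,\qquad e=\sigma=d=m,\qquad s^*=m+\kappa(\cH).
\]
An explanation of size $m+k$ yields a hitting set of size at most $k$ in polynomial time. If $\cH$ is a graph, then $\bA$ is diagonal with distinct eigenvalues and each $\bC_i$ is a single row with entries in $\{0,1\}$.
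\end{lemma}

\begin{proof}
The state consists of blocks $\bx_j\in\QQ^{|H_j|-1}$ for $j\le q$, and a scalar block $\bx_{q+1}$. The matrix $\bA$ multiplies block $j$ by $j$. Assign to the vertices $u\in H_j$, one each, the following $|H_j|$ equations $\mathbf{c}_{ju}\bx_j=\beta_{ju}$: each coordinate of $\bx_j$ equals $0$, and the sum of the coordinates equals $1$. These equations have no common solution, but every proper subset of them has one.

For each vertex $u$, introduce a scalar sensor with
\[
\bC_u\bx=\sum_{j:\,u\in H_j}\mathbf{c}_{ju}\bx_j,\qquad \mathbf{y}_u(k)=\sum_{j:\,u\in H_j}j^k\beta_{ju}.
\]
Its observability index is the degree of $u$. By the invertibility of Vandermonde matrices, $\cO_u\bx=\bY_u$ holds exactly when $\bx$ satisfies all the equations assigned to $u$. A set of vertex sensors is thus consistent if and only if it contains no edge.

Add $m$ extra sensors with observation matrix $\bI_n$. If $\cH$ is a graph, use the all-ones row instead. In both cases each extra sensor makes the system observable by itself. No vertex sensor sees $\bx_{q+1}$, so $d\le m\le e$, and Proposition~\ref{prop:compare} gives $e=\sigma=d=m$.

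The $a$-th extra sensor, $1\le a\le m$, reports the trajectory of the initial state with all coordinates equal to $a+1$. Every other sensor contradicts that state. An explanation that omits an extra sensor therefore has size $m+v-1$, and any $v-1$ vertices form a hitting set. The other explanations are precisely the unions of the extra sensors with a hitting set. The remaining claims follow.
\end{proof}

\begin{theorem}\label{thm:hard}
Consider SSR instances with $e=\sigma=d$.
\begin{enumerate}
\item For every fixed $\varepsilon>0$, SSR is NP-hard on those with $s^*\le\sigma+\sigma^\varepsilon$, even if $\bA$ is diagonal with distinct eigenvalues and all sensors are scalar.
\item Let $h:\mathbb{N}\to\mathbb{N}$ be computable, nondecreasing and unbounded. If SSR can be solved in polynomial time on those with $s^*\le\sigma+h(\sigma)$, with $\gamma$ and the $p_i$ unrestricted, then $\mathrm{FPT}=\mathrm{W}[2]$.
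\end{enumerate}
\end{theorem}

\begin{proof}
For graphs, hitting set is the NP-hard vertex cover problem. Lemma~\ref{lem:reduction} with $m=v^{\lceil1/\varepsilon\rceil}$ proves (1).

For general hypergraphs, deciding whether $\kappa(\cH)\le k$ is W[2]-complete with parameter $k$ \cite{Cygan}. Apply the lemma with the least $m$ such that $h(m)\ge k$. Run the supposed algorithm up to its polynomial time bound, and accept if it returns a state contradicted by at most $m+k$ sensors. If $\kappa(\cH)\le k$, the instance satisfies the restriction in (2) and we accept. Otherwise no such state exists. Since $m$ depends only on $k$, this is a fixed-parameter algorithm.
\end{proof}

\section{SYSTEM DECOMPOSITION}\label{sec:decomp}

In \cite{Mao}, an instance is split along the generalized eigenspaces of $\bA$. We need a finer splitting, whose pieces are controlled by $\gamma$ and are defined over $\QQ$. We first show that the inequality defining $\sigma$ extends to all subspaces. For $J\subseteq\cV$ put
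\[
\rho_J(U)=\sum_{i\in\cV\setminus J}\dim\cO_iU,\qquad \rho=\rho_\emptyset .
\]
Since $\cO_i(X+Z)=\cO_iX+\cO_iZ$ and $\cO_i(X\cap Z)\subseteq\cO_iX\cap\cO_iZ$, we have
\begin{equation}\label{eq:submod}
\rho_J(X+Z)+\rho_J(X\cap Z)\le\rho_J(X)+\rho_J(Z).
\end{equation}

\begin{lemma}\label{lem:allU}
Every subspace $U$ of $\CC^n$ or of $\QQ^n$ satisfies $\rho(U)\ge\sigma\dim U$.
\end{lemma}

\begin{proof}
Extending scalars preserves dimensions, so we work over $\CC$. Let $\lambda$ be an eigenvalue and let $\bT=\bA-\lambda\bI$. The map induced by $\bT$ on $\CC^n/\ker\cO_i$ sends the image of $U$ onto the image of $\bT U$, and it annihilates the image of $U\cap\ker\bT$. Hence
\[
\dim\cO_iU\ge\dim\cO_i\bT U+\dim\cO_i(U\cap\ker\bT).
\]
Sum over $i$, apply the definition of $\sigma$ to $U\cap\ker\bT$, and use $\dim(U\cap\ker\bT)=\dim U-\dim\bT U$. This gives
\[
\rho(U)-\sigma\dim U\ge\rho(\bT U)-\sigma\dim\bT U .
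\]
Repeat this step for all eigenvalues, counted with algebraic multiplicity. By the Cayley--Hamilton theorem, the last subspace obtained is $\{0\}$.
\end{proof}

Factor the characteristic polynomial of $\bA$ as $\varphi_1\cdots\varphi_m$, where the $\varphi_l$ are irreducible over $\QQ$ and need not be distinct. Put
\[
\bT_l=\varphi_1(\bA)\cdots\varphi_l(\bA),
\]
so that $\bT_0=\bI$ and $\bT_m=0$. We call the subspaces $\ker\varphi_l(\bA)\subseteq\QQ^n$ the \emph{layers}.

Let $\cV_0$ be the set of sensors with $\bY_i\notin\mathrm{Im}(\cO_i)$. For every other sensor choose $\bz_i$ with $\cO_i\bz_i=\bY_i$. The \emph{measurements of level $l$} are
\[
\bY_i^l=\cO_i\bT_l\bz_i\quad(i\notin\cV_0),\qquad \bY_i^l=\bY_i\quad(i\in\cV_0).
\]
They define an SSR instance for the same system, and we write $\cE^l(\bv)=\{i:\cO_i\bv\ne\bY^l_i\}$.

\begin{proposition}\label{prop:layers}
For every state $\bx$,
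\begin{equation}\label{eq:chain}
\cE(\bx)=\cE^0(\bT_0\bx)\supseteq\cE^1(\bT_1\bx)\supseteq\dots\supseteq\cE^m(\bT_m\bx)=\cV_0 .
\end{equation}
Moreover, a strictly decreasing chain of $\bA$-invariant subspaces of a layer has at most $\gamma$ steps.
\end{proposition}

\begin{proof}
For $i\notin\cV_0$, we have $i\notin\cE^l(\bT_l\bx)$ exactly when $\bT_l(\bx-\bz_i)\in K_i$. By invariance of $K_i$, this property passes from $l$ to $l+1$, and it holds for $l=m$. The sensors in $\cV_0$ belong to all the sets in \eqref{eq:chain}.

The layer $\ker\varphi_l(\bA)$ is a vector space over the field $\QQ[z]/(\varphi_l)$, and its invariant subspaces are its subspaces over this field. The roots of $\varphi_l$ are simple, so the dimension of the layer over $\QQ$ is the sum of their geometric multiplicities, which is at most $\gamma\deg\varphi_l$. Its dimension over $\QQ[z]/(\varphi_l)$ is therefore at most $\gamma$.
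\end{proof}

Note that $\bT_l\bx=\varphi_l(\bA)\bT_{l-1}\bx$. Knowing $\bT_l\bx$ thus confines $\bT_{l-1}\bx$ to a known coset of a layer.

\section{AN ALGORITHM FOR THE GENERAL SSR PROBLEM}\label{sec:alg}

During the algorithm, some sensors will have been accepted, which restricts the unknown to a coset of a subspace $V$, and a set $J$ of sensors will have been discarded. The remaining redundancy is measured by
\[
\sigma(V,J)=\min_{\{0\}\ne U\subseteq V}\frac{\rho_J(U)}{\dim U},\qquad \sigma(\{0\},J)=\infty,
\]
where $U$ and $V$ are subspaces of $\QQ^n$.

\subsection{Computing the Index}
The next lemma follows the approach of \cite{GGOW}. We will need the matrices that it produces as well as the value of the index.

\begin{lemma}\label{lem:cert}
Given $V\ne\{0\}$ and $J$, one can compute $t=\sigma(V,J)$ in polynomial time. If $t>0$, one can also compute in polynomial time positive integers $\alpha,\beta$ with $\alpha/\beta=t$ and matrices $\bB_i\in\QQ^{\beta\times\alpha}$, $i\notin J$, such that
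\[
\mathbf{G}=(\cO_i\otimes\bB_i)_{i\notin J}
\]
is injective on $V\otimes\QQ^\alpha$. Finally, $\sigma(\QQ^n,\emptyset)=\sigma$.
\end{lemma}

\begin{proof}
For positive integers $a\le Nn$ and $b\le n$, let $\mathcal{B}$ be the space of all maps $(\cO_i\otimes\bB_i)_{i\notin J}$ on $V\otimes\QQ^a$ with $\bB_i\in\QQ^{b\times a}$. Given a subspace $Z\subseteq V\otimes\QQ^a$, let $U$ be the smallest subspace of $V$ with $Z\subseteq U\otimes\QQ^a$. Taking one $\bB_i$ to be a matrix unit and the others zero shows that
\[
\mathcal{B}(Z)=\bigoplus_{i\notin J}\cO_iU\otimes\QQ^b .
\]
Hence $\mathcal{B}$ has no shrunk subspace exactly when $b\rho_J(U)\ge a\dim U$ for all $U\subseteq V$, that is, when $a/b\le t$.

We test this for all pairs $(a,b)$ by Theorem~\ref{thm:IQS}. The value $t$ is the largest fraction that passes, or $0$ if none passes. For $a/b=t$ the theorem returns an injective element of $\mathcal{B}\otimes\QQ^{h\times h}$. It has the required form, with $\alpha=ah$ and $\beta=bh$.

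Now let $t=\sigma(\QQ^n,\emptyset)$. Lemma~\ref{lem:allU} gives $t\ge\sigma$, which settles the case $t=0$. If $t>0$, the map $\mathbf{G}$ remains injective over $\CC$. It embeds $U\otimes\CC^\alpha$ in $\bigoplus_i\cO_iU\otimes\CC^\beta$ for every complex subspace $U$. Thus $\rho(U)\ge t\dim U$, and $\sigma\ge t$.
\end{proof}

\subsection{Voting with Matrices}
Majority voting requires each voter to determine the unknown alone. The matrices of Lemma~\ref{lem:cert} remove this requirement.

\begin{proposition}\label{prop:vote}
Given measurements, a coset $\bx_0+V$ and a set $J$, one can list in polynomial time all $\bx\in\bx_0+V$ with $|\cE(\bx)\setminus J|<\sigma(V,J)$.
\end{proposition}

\begin{proof}
Put $t=\sigma(V,J)$. The cases $V=\{0\}$ and $t=0$ are trivial. Replacing $\bY_i$ by $\bY_i-\cO_i\bx_0$ and choosing a basis of $V$, we may assume that $\bx_0=0$ and $V=\QQ^r$. Take $\mathbf{G}$ from Lemma~\ref{lem:cert}, and compute a left inverse $\mathbf{R}$ of it. The linear map
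\[
\Phi:\QQ^\alpha\to\QQ^r\otimes\QQ^\alpha,\qquad \Phi\bu=\mathbf{R}\,(\bY_i\otimes\bB_i\bu)_{i\notin J},
\]
is a stack of $r$ matrices $\Phi_1,\dots,\Phi_r$ of size $\alpha\times\alpha$.

Let $\bx=(x_1,\dots,x_r)$ satisfy $|\cE(\bx)\setminus J|<t$. The common kernel of the matrices $\bB_i$ with $i\in\cE(\bx)\setminus J$ has dimension at least
\begin{equation}\label{eq:mult}
\alpha-\beta\,|\cE(\bx)\setminus J|=\beta\bigl(t-|\cE(\bx)\setminus J|\bigr)>0 .
\end{equation}
For $\bu$ in this kernel and every $i\notin J$, we have $\bY_i\otimes\bB_i\bu=\cO_i\bx\otimes\bB_i\bu$, because either $\bY_i=\cO_i\bx$ or $\bB_i\bu=0$. Therefore $\Phi\bu=\mathbf{R}\mathbf{G}(\bx\otimes\bu)=\bx\otimes\bu$, which means that
\[
\Phi_j\bu=x_j\bu\qquad(j=1,\dots,r).
\]

It remains to list such joint eigenvalues. For $c\le r$, let $\Lambda_c$ be the set of rational tuples $(x_1,\dots,x_c)$ for which $\bigcap_{j\le c}\ker(\Phi_j-x_j\bI)\ne\{0\}$. This set is finite, so some linear form $\sum_jw_jx_j$ separates its members. The corresponding intersections lie in different eigenspaces of $\sum_jw_j\Phi_j$. Their sum is thus direct, and $|\Lambda_c|\le\alpha$. We obtain $\Lambda_c$ from $\Lambda_{c-1}$ by trying each rational eigenvalue of $\Phi_c$ as the next coordinate. Finally, we test the members of $\Lambda_r$ against the measurements.
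\end{proof}

\begin{remark}
Summing \eqref{eq:mult} for $V=\QQ^n$ and $J=\emptyset$ gives $\sum_{\bx}\max\{0,\sigma-|\cE(\bx)|\}\le\sigma$. This is the list-size inequality of Chen and Zhang \cite{CZ} in the present setting.
\end{remark}

\begin{example}
Take $n=3$ in Example~\ref{ex:one}, so that $\sigma=2$. We may choose $\bB_1=[1\ \ 0]$, $\bB_2=[0\ \ 1]$ and $\bB_3=[1\ \ 1]$. If sensor $i$ reports the value $y_{ij}$ for coordinate $j$, then $\Phi_j$ is determined by $\bB_i\Phi_j=y_{ij}\bB_i$ for the two sensors $i\ne j$. Suppose that only sensor $3$ is attacked. Whatever it reports, the vector $\bu=[1\ \ {-1}]^T$ satisfies $\Phi_j\bu=x_j\bu$ for $j=1,2,3$, where $\bx$ is the true state.
\end{example}

\subsection{Searching a Layer}\label{sub:tree}
To each layer $W$ we attach a binary tree that does not depend on the measurements. A node is a pair $(I,J)$ of disjoint sets of accepted and discarded sensors, and the root is $(\emptyset,\emptyset)$. Put $W_I=W\cap K_I$. If $\cO_iW_I=\{0\}$ for all $i\notin J$, the node is a leaf. Otherwise, let $i$ be the first sensor outside $J$ with $\cO_iW_I\ne\{0\}$. The children are then $(I\cup\{i\},J)$ and $(I,J\cup\{i\})$.

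Each acceptance strictly decreases the invariant subspace $W_I$, so Proposition~\ref{prop:layers} gives $|I|\le\gamma$ at every node. The depth is at most $N$.

For an integer budget $b$, call a node \emph{$b$-open} if
\[
\sigma(W_I,J)\le b-|J| .
\]
At the other nodes, voting can handle the remaining $b-|J|$ attacks. The \emph{$b$-search} starts at the root and visits the children of a visited node only if that node is $b$-open. The next lemma bounds its cost in terms of $b-\sigma$.

\begin{lemma}\label{lem:count}
Let $\sigma\le b\le N$ and $k=\lceil b-\sigma\rceil$. At each depth there are at most $n(k+1)\binom{\gamma+k}{k}$ nodes that are $b$-open. Hence the $b$-search takes time $\binom{\gamma+k}{k}\poly$.
\end{lemma}

\begin{proof}
For a node $\nu=(I,J)$ and an integer $a\ge0$, define
\[
D_a(\nu)=\max_{U\subseteq W_I}\bigl[(b+1-|J|-a)\dim U-\rho_J(U)\bigr].
\]
The choice $U=\{0\}$ shows that $D_a(\nu)\ge0$. Also, $D_a(\nu)=0$ for $a>b$, and $D_0(\nu)\ge1$ if $\nu$ is $b$-open.

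Let $\nu'=(I\cup\{i\},J)$ and $\nu''=(I,J\cup\{i\})$ be the children of $\nu$. We claim that
\begin{equation}\label{eq:dc}
D_a(\nu')+D_a(\nu'')\le D_a(\nu)+D_{a+1}(\nu').
\end{equation}
Write $t=b+1-|J|-a$ and $\rho'=\rho_{J\cup\{i\}}$, and note that $\rho_J=\rho'$ on subspaces of $K_i$. Choose $Z\subseteq W_I\cap K_i$ and $X\subseteq W_I$ with
\[
D_a(\nu')=t\dim Z-\rho'(Z),\qquad D_a(\nu'')=(t-1)\dim X-\rho'(X).
\]
Since $\cO_i$ annihilates $Z$, we have $\dim\cO_i(X+Z)\le\dim(X+Z)-\dim Z$. Using $X+Z$ and $X\cap Z$ as test subspaces, we get
\begin{align*}
D_a(\nu)&\ge(t-1)\dim(X+Z)+\dim Z-\rho'(X+Z),\\
D_{a+1}(\nu')&\ge(t-1)\dim(X\cap Z)-\rho'(X\cap Z).
\end{align*}
Adding these inequalities and applying \eqref{eq:submod} proves \eqref{eq:dc}.

For $r\ge0$, let $w_{r,a}\ge0$ be the coefficient of $z^a$ in $(1-z)^{-r}$. Then $w_{r,0}=1$ and, with $w_{r,-1}=0$, we have $w_{r,a}-w_{r,a-1}=w_{r-1,a}$ for $r\ge1$. Define the potential
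\[
\Psi(\nu)=\sum_{a\ge0}w_{\gamma-|I|,a}\,D_a(\nu).
\]
If $\nu$ has children, then $r=\gamma-|I|\ge1$. Multiplying \eqref{eq:dc} by $w_{r,a}$ and summing over $a$ gives
\[
\Psi(\nu)\ge\Psi(\nu'')+\sum_{a\ge0}(w_{r,a}-w_{r,a-1})D_a(\nu')=\Psi(\nu'')+\Psi(\nu').
\]
The potential is nonnegative, and it is at least $1$ at a $b$-open node. The number of $b$-open nodes at any depth is therefore at most the potential of the root.

At the root, Lemma~\ref{lem:allU} gives $D_a\le n\max\{0,b+1-a-\sigma\}$. This is zero for $a>k$, and at most $n(k+1)$ otherwise. Since $\sum_{a\le k}w_{\gamma,a}=\binom{\gamma+k}{k}$, the bound follows. Each visited node other than the root is a child of a $b$-open node, and openness is decided by Lemma~\ref{lem:cert}. This gives the running time.
\end{proof}

\subsection{Identifying the First $\sigma$ Attacked Sensors}
Fix measurements and a state $\bx$. The \emph{path of $\bx$} in the tree of $W$ discards the branching sensor if it belongs to $\cE(\bx)$ and accepts it otherwise. Every node $(I,J)$ on this path satisfies $I\cap\cE(\bx)=\emptyset$ and $J\subseteq\cE(\bx)$.

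\begin{proposition}\label{prop:seeds}
Every SSR instance admits families $\cF_b$, indexed by the integers $b$ with $\sigma\le b\le N$, such that:
\begin{enumerate}
\item $\cF_b$ consists of sets of $b$ sensors, and can be computed in time $\binom{\gamma+k}{k}\poly$, where $k=\lceil b-\sigma\rceil$;
\item if $|\cE(\bx)|\ge\sigma$, then $\cE(\bx)$ contains a member of some $\cF_b$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first construct families for which (2) holds for all $\bx$ in a given coset $\bx_0+W$ of a layer. To obtain $\cF_b$, run the $b$-search and do the following at the visited nodes $(I,J)$.
\begin{itemize}
\item At a $b$-open leaf with $|J|=b$, record $J$.
\item At a node that is not $b$-open, solve the equations $\cO_i\bx=\bY_i$, $i\in I$, within $\bx_0+W$. If there are solutions, they form a coset of $W_I$. Apply Proposition~\ref{prop:vote} to this coset and to $J$, and record $\cE(\bx)$ for every listed $\bx$ with $|\cE(\bx)|=b$.
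\end{itemize}
Lemma~\ref{lem:count} gives the time bound. Now let $\bx\in\bx_0+W$ satisfy $|\cE(\bx)|\ge\sigma$, and let $(I^*,J^*)$ be the leaf at the end of its path.

Suppose that $U=W_{I^*}$ is nonzero, and put $b=|J^*|$. All sensors outside $J^*$ vanish on $U$. Thus every node $(I,J)$ on the path satisfies $U\subseteq W_I$ and $\rho_J(U)\le(b-|J|)\dim U$, so it is $b$-open. At the root, this inequality and Lemma~\ref{lem:allU} give $b\ge\sigma$. The $b$-search therefore reaches the leaf and records $J^*\subseteq\cE(\bx)$.

Suppose instead that $W_{I^*}=\{0\}$, and put $b=|\cE(\bx)|$. The leaf is not $b$-open. The first node $(I,J)$ on the path that is not $b$-open is visited, and it satisfies
\[
|\cE(\bx)\setminus J|=b-|J|<\sigma(W_I,J).
\]
Hence $\bx$ is listed there and $\cE(\bx)$ is recorded. This completes the construction for a coset.

We now pass to the whole space. For each $l=1,\dots,m$, use Proposition~\ref{prop:vote} to list all $\bv\in\QQ^n$ with $|\cE^l(\bv)|<\sigma$. For each of them, the set $\{\bv':\varphi_l(\bA)\bv'=\bv\}$ is empty or a coset of a layer. Apply the construction above to each such coset, with the measurements of level $l-1$. Let $\cF_b$ be the union of the resulting families, together with $\cV_0$ if $|\cV_0|=b$. There are polynomially many cosets, each of polynomial bit length, so (1) holds.

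Let $|\cE(\bx)|\ge\sigma$. If $|\cV_0|\ge\sigma$, then $\cV_0$ is the set required in (2). Otherwise \eqref{eq:chain} provides an $l$ with
\[
|\cE^l(\bT_l\bx)|<\sigma\le|\cE^{l-1}(\bT_{l-1}\bx)| .
\]
Then $\bT_l\bx$ is listed, and $\bT_{l-1}\bx$ lies in the corresponding coset. Some recorded set is therefore contained in $\cE^{l-1}(\bT_{l-1}\bx)\subseteq\cE(\bx)$.
\end{proof}

\subsection{Identifying the Remaining Attacked Sensors}
For finite abelian groups, the counterpart of the next lemma is \cite[Corollary 2.3]{DS}.

\begin{lemma}\label{lem:helly}
Every inclusion-minimal inconsistent set has at most $\gamma+1$ sensors.
\end{lemma}

\begin{proof}
View $\QQ^n$ as a $\QQ[z]$-module on which $z$ acts as $\bA$. By the rational canonical form, it is generated by $\gamma$ elements. So is every submodule, since $\QQ[z]$ is a principal ideal domain.

Label the sensors of the set $0,\dots,r$. We may assume $r\ge1$. By minimality, there are states $\bz_j$ and $\bx_j$ such that $\bz_j$ agrees with sensor $j$, and $\bx_j$ agrees with all the other sensors of the set. Thus $\bx_l-\bz_j\in K_j$ for $l\ne j$. Since $K_j$ is a submodule,
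\[
\mathfrak{a}_j=\{f\in\QQ[z]:f(\bA)(\bx_j-\bz_j)\in K_j\}
\]
is an ideal. If $\sum_{j=0}^rf_j=1$ with $f_j\in\mathfrak{a}_j$, then $\bx=\sum_lf_l(\bA)\bx_l$ satisfies
\[
\bx-\bz_j=\sum_lf_l(\bA)(\bx_l-\bz_j)\in K_j
\]
for every $j$, contrary to inconsistency. Hence all the $\mathfrak{a}_j$ lie in one maximal ideal $(\varphi)$.

Consider a relation $\sum_{l=1}^rf_l(\bA)(\bx_l-\bx_0)=0$. Reducing it modulo $K_j$, for $j\ge1$, leaves $f_j(\bA)(\bx_j-\bz_j)\in K_j$. So $\varphi$ divides every $f_j$. The submodule generated by $\bx_1-\bx_0,\dots,\bx_r-\bx_0$ therefore maps onto $(\QQ[z]/(\varphi))^r$. It needs at least $r$ generators, and so $r\le\gamma$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that solves every SSR instance with rational data in time
\[
(\gamma+1)^{\max\{0,\,s^*-\sigma\}}\cdot\poly .
\]
The degree of the polynomial is an absolute constant, and the algorithm need not be given $s^*$.
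\end{theorem}

\begin{proof}
Compute $\sigma$ by Lemma~\ref{lem:cert}, and list all states with $|\cE(\bx)|<\sigma$ by Proposition~\ref{prop:vote}. If the list is nonempty, its best member is optimal. Assume from now on that $s^*\ge\sigma$.

Given a set $F$ and an integer $j\ge0$, we can extend $F$ to an explanation by adding at most $j$ sensors, whenever this is possible, in time $(\gamma+1)^j\poly$. This is the usual branching for hitting sets \cite{Cygan}. If $\cV\setminus F$ is inconsistent and $j>0$, delete sensors from it one at a time to reach a minimal inconsistent set. Every explanation contains one of its members, and by Lemma~\ref{lem:helly} there are at most $\gamma+1$ of them. Add each in turn to $F$, and recurse with $j-1$.

For $s=\lceil\sigma\rceil,\lceil\sigma\rceil+1,\dots$, apply this procedure with $j=s-b$ to every $F\in\cF_b$ with $\sigma\le b\le s$. Stop at the first explanation found, and solve the equations of the other sensors. Nothing is found for $s<s^*$. For $s=s^*$ the search succeeds, by Proposition~\ref{prop:seeds}(2) applied to an optimal state. By \eqref{eq:binom}, the work for one pair $(s,b)$ is at most
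\[
(\gamma+1)^{\lceil b-\sigma\rceil}(\gamma+1)^{s-b}\poly\le(\gamma+1)^{s^*-\sigma+1}\poly .
\]
There are at most $(N+1)^2$ pairs, and $\gamma\le n$. The bound follows.
\end{proof}

\begin{corollary}\label{cor:poly}
Fix $c\ge0$, and suppose that the data are rational and at most $s$ sensors are attacked. SSR can be solved in polynomial time if $\sigma\ge s-c$. This holds in particular if every eigenvalue is observable by at least $s-c$ sensors, or if $d\ge\gamma(s-c)$. If the system is also $2s$-sparse observable, the output is the true initial state.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with $s^*\le s$ and Proposition~\ref{prop:compare}. The difference between the output and the true state lies in $K_i$ for all but at most $2s$ sensors, so it vanishes if $d>2s$.
\end{proof}

\section{COMPLEXITY OF CHECKING SPARSE OBSERVABILITY}\label{sec:check}

The last assertion of Corollary~\ref{cor:poly} rests on a property that is coNP-complete to test \cite{Mao}. The cost of this test is also governed by the distance from $\sigma$.

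\begin{theorem}\label{thm:check}
Given a rational system and an integer $0\le s\le N$, one can decide $s$-sparse observability in time $\binom{\gamma+k}{k}\poly$, where $k=\max\{0,\lceil s-\sigma\rceil\}$.
\end{theorem}

\begin{proof}
If $s<\sigma$, the answer is yes by Proposition~\ref{prop:compare}. Otherwise run the $s$-search in every layer, at the cost given by Lemma~\ref{lem:count}. We claim that $d\le s$ if and only if an $s$-open leaf is visited.

At an $s$-open leaf $(I,J)$ we have $|J|\le s$ and $\{0\}\ne W_I\subseteq K_{\cV\setminus J}$, so $d\le s$.

Conversely, let $|S|\le s$ and $0\ne\bx\in K_{\cV\setminus S}$. The last nonzero vector $\bv$ among $\bT_0\bx,\dots,\bT_m\bx$ lies in $K_{\cV\setminus S}$ and in some layer $W$. In the tree of $W$, follow the path that discards the branching sensor exactly when it belongs to $S$. Every node $(I,J)$ on this path has $\bv\in W_I$ and $\rho_J(\QQ\bv)\le s-|J|$. All these nodes, including the leaf, are thus $s$-open and are visited.
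\end{proof}

By \eqref{eq:binom}, the time is polynomial if either $k$ or $\gamma$ is bounded. The second case recovers the result of \cite{Zhang}.

\section{CONNECTIONS BETWEEN SSR AND HITTING SET}\label{sec:hitting}

In this section we fix an integer $g\ge1$ and consider systems with $\gamma\le g$. Polynomials may now have degree depending on $g$. For these systems $d$ can be computed in polynomial time, and we show that it can take the place of $\sigma$. We begin with a counting bound, whose proof adapts the induction of Srivastava \cite{Sri}.

\begin{lemma}\label{lem:list}
If $d\ge1$, then for any measurements at most $1+(d-1)n(N+1)^{\gamma-1}$ states satisfy $|\cE(\bx)|<d$.
\end{lemma}

\begin{proof}
Let $\mathcal{S}$ be the family of inclusion-minimal sets $S$ with $K_{\cV\setminus S}\ne\{0\}$. For $S\in\mathcal{S}$, there is an eigenspace in which the sensors outside $S$ have a nonzero common kernel $U$. Within that eigenspace, $U$ is the common kernel of at most $\gamma-1$ sensors. By minimality, $S=\{i:\bC_iU\ne\{0\}\}$. Hence $|\mathcal{S}|\le n(N+1)^{\gamma-1}$.

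For $I\subseteq\cV$, let $\mu(I)$ be the number of members of $\mathcal{S}$ disjoint from $I$. Let $\ell(I)$ be the number of states with $|\cE(\bx)|<d$ and $\cE(\bx)\cap I=\emptyset$. We prove $\ell(I)\le1+(d-1)\mu(I)$ by induction on $\mu(I)$. The lemma is the case $I=\emptyset$.

If $\mu(I)=0$, then $K_I=\{0\}$ and $\ell(I)\le1$. Otherwise let $P$ be the union of the members of $\mathcal{S}$ disjoint from $I$, and let $p=|P|$. Each member has at least $d$ elements. Hence $p\ge d$ and $\sum_{i\in P}\mu(I\cup\{i\})\le(p-d)\mu(I)$, and each term of this sum is smaller than $\mu(I)$. A state counted by $\ell(I)$ agrees with at least $p-d+1$ sensors of $P$. By induction,
\begin{align*}
(p-d+1)\,\ell(I)&\le\sum_{i\in P}\ell(I\cup\{i\})\le p+(d-1)(p-d)\mu(I)\\
&\le(p-d+1)\bigl(1+(d-1)\mu(I)\bigr),
\end{align*}
where the last step uses $\mu(I)\ge1$.
\end{proof}

\begin{proposition}\label{prop:dseeds}
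For $\gamma\le g$, one can compute in polynomial time the list of all states with $|\cE(\bx)|<d$, and a family $\cF$ of sets of at least $d$ sensors, such that $\cE(\bx)$ contains a member of $\cF$ for every other state $\bx$.
\end{proposition}

\begin{proof}
A leaf of a tree from Section~\ref{sub:tree} is determined by its set $I$. Each tree thus has at most $(N+1)^g$ leaves, and we can enumerate all of them. We build lists $L_m,\dots,L_0$, where every $\bv\in L_l$ satisfies $|\cE^l(\bv)|<d$. If $|\cV_0|<d$, let $L_m=\{0\}$. Otherwise let $L_m=\emptyset$ and put $\cV_0$ in $\cF$.

Given $L_l$ with $l\ge1$, process each leaf $(I,J)$ of the tree of $W=\ker\varphi_l(\bA)$. If $W_I\ne\{0\}$, then $|J|\ge d$, and we put $J$ in $\cF$. If $W_I=\{0\}$, then for each $\bv\in L_l$ the equations
\[
\varphi_l(\bA)\bv'=\bv,\qquad \cO_i\bv'=\bY_i^{l-1}\quad(i\in I)
\]
have at most one solution $\bv'$. When it exists, we put $\bv'$ in $L_{l-1}$ if $|\cE^{l-1}(\bv')|<d$, and we put $\cE^{l-1}(\bv')$ in $\cF$ otherwise.

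After repetitions are removed, the lists have polynomial length by Lemma~\ref{lem:list}; they are empty if $d=0$. Each $\bv\in L_l$ is the unique solution of the equations of level $l$ that it satisfies, so its bit length is bounded by one polynomial for all $l$. The construction therefore takes polynomial time.

We claim that, for every $\bx$ and $l$, either $\bT_l\bx\in L_l$ or $\cE^l(\bT_l\bx)$ contains a member of $\cF$. This holds for $l=m$. The second alternative passes from $l$ to $l-1$ by \eqref{eq:chain}. Under the first, follow the path of $\bT_{l-1}\bx$, for the measurements of level $l-1$, to its leaf $(I,J)$. If $W_I\ne\{0\}$, then $J\subseteq\cE^{l-1}(\bT_{l-1}\bx)$ belongs to $\cF$. If $W_I=\{0\}$, then $\bT_{l-1}\bx$ is the solution $\bv'$ computed there for $\bv=\bT_l\bx$. This proves the claim, and the case $l=0$ is the proposition.
\end{proof}

\begin{theorem}\label{thm:equiv}
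Fix $g\ge1$. Consider rational SSR instances with $\gamma\le g$, and hypergraphs whose edges have at most $g+1$ vertices.
\begin{enumerate}
\item Let $f:\mathbb{N}\to[1,\infty)$ be nondecreasing. Given $k\ge0$, one can find an explanation of size at most $d+k$, or report that none exists, in time $f(k)\poly$ if and only if one can find a hitting set of size at most $k$, or report that none exists, in time $f(k)\poly$.
\item Let $c\ge1$. One can find an explanation of size at most
\[
s^*+(c-1)\max\{0,s^*-d\}
\]
in polynomial time if and only if one can find a hitting set of size at most $c\,\kappa(\cH)$ in polynomial time.
\end{enumerate}
\end{theorem}

\begin{proof}
In both parts, an algorithm for SSR gives one for hitting set by Lemma~\ref{lem:reduction} with $m=0$.

For the converse, apply Proposition~\ref{prop:dseeds}. If its list is nonempty, it contains an optimal state and we are done. Otherwise $s^*\ge d$. For $F\in\cF$, let $\cH_F$ be the hypergraph on $\cV\setminus F$ whose edges are the inconsistent subsets of size at most $g+1$. It can be built in polynomial time. By Lemma~\ref{lem:helly}, a set $H\subseteq\cV\setminus F$ meets every edge exactly when $F\cup H$ is an explanation. Some $F\in\cF$ lies in an optimal explanation, so
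\[
s^*=\min_{F\in\cF}\bigl(|F|+\kappa(\cH_F)\bigr).
\]
For (1), run the hitting set algorithm on each $\cH_F$ with budget $d+k-|F|\le k$, skipping negative budgets. For (2), run the approximation algorithm on each $\cH_F$ and keep the smallest explanation. For a minimizing $F$, the size obtained is at most
\[
|F|+c\,(s^*-|F|)\le s^*+(c-1)(s^*-d).\qedhere
\]
\end{proof}

\begin{corollary}\label{cor:approx}
For rational instances with $\gamma\le g$ and $g$ fixed, an explanation of size at most $s^*+g\max\{0,s^*-d\}$ can be found in polynomial time.
\end{corollary}

\begin{proof}
The union of a maximal family of disjoint edges is a hitting set of size at most $(g+1)\kappa(\cH)$. Apply Theorem~\ref{thm:equiv}(2).
\end{proof}

\begin{remark}
By Theorem~\ref{thm:equiv}(2), lowering the coefficient $g$ in Corollary~\ref{cor:approx} would give an approximation ratio below $g+1$ for vertex cover in $(g+1)$-uniform hypergraphs. Khot and Regev \cite{KR} showed that this is NP-hard under the Unique Games Conjecture. Recent preprints obtain the NP-hardness without that assumption for $g\ge3$ \cite{KM} and for $g=1$ \cite{VC}. None of our theorems depends on these results.
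\end{remark}

\section{CONCLUSION}\label{sec:concl}

For rational, noiseless data, the first $\sigma$ attacked sensors cost only polynomial time, and each further one costs at most a factor $\gamma+1$. Unless $\mathrm{FPT}=\mathrm{W}[2]$, the resulting polynomial range $s^*\le\sigma+O(1)$ cannot be widened by a computable, nondecreasing and unbounded function of $\sigma$. For bounded geometric multiplicity the threshold moves up to $d$, and what remains above it is the hitting set problem.

The lower bounds are worst-case statements, and the instances used to prove them are not $2s^*$-sparse observable. They therefore do not address the conjecture of \cite{Mao} on reconstruction under that promise. The algorithms rely on exact arithmetic, and we have not tried to optimize their polynomial factors. It would be useful to know whether the matrices $\bB_i$ can be chosen so that the vote is stable under measurement noise.

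\begin{thebibliography}{99}

\bibitem{Fawzi} H. Fawzi, P. Tabuada, and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. \emph{IEEE Transactions on Automatic Control}, 59, 2014.

\bibitem{ShoukryTabuada} Y. Shoukry and P. Tabuada. Event-triggered state observers for sparse sensor noise/attacks. \emph{IEEE Transactions on Automatic Control}, 61, 2016.

\bibitem{Chong} M. S. Chong, M. Wakaiki, and J. P. Hespanha. Observability of linear systems under adversarial attacks. In \emph{American Control Conference}, 2015.

\bibitem{SMT} Y. Shoukry, P. Nuzzo, A. Puggelli, A. L. Sangiovanni-Vincentelli, S. A. Seshia, and P. Tabuada. Secure state estimation for cyber-physical systems under sensor attacks: a satisfiability modulo theory approach. \emph{IEEE Transactions on Automatic Control}, 62, 2017.

\bibitem{Mao} Y. Mao, A. Mitra, S. Sundaram, and P. Tabuada. On the computational complexity of the secure state-reconstruction problem. \emph{Automatica}, 136, 2022. arXiv:2101.01827.

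\bibitem{Tan} X. Tan, P. Ong, P. Tabuada, and A. D. Ames. Computationally efficient safe control of linear systems under severe sensor attacks. arXiv:2502.20718.

\bibitem{Zhang} Y. Zhang, Y. Xia, and K. Liu. Observability robustness under sensor failures: a computational perspective. arXiv:1812.07745.

\bibitem{GK} V. Guruswami and S. Kopparty. Explicit subspace designs. \emph{Combinatorica}, 36, 2016.

\bibitem{BCCT} J. Bennett, A. Carbery, M. Christ, and T. Tao. The Brascamp--Lieb inequalities: finiteness, structure and extremals. \emph{Geometric and Functional Analysis}, 17, 2008.

\bibitem{GGOW} A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Algorithmic and optimization aspects of Brascamp--Lieb inequalities, via operator scaling. \emph{Geometric and Functional Analysis}, 28, 2018.

\bibitem{HM} M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In \emph{Conference on Learning Theory}, 2013.

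\bibitem{CK} C. Chindris and D. Kline. Simultaneous robust subspace recovery and semi-stability of quiver representations. arXiv:2003.02962.

\bibitem{Sri} S. Srivastava. Improved list size for folded Reed--Solomon codes. In \emph{ACM--SIAM Symposium on Discrete Algorithms}, 2025.

\bibitem{CZ} Y. Chen and Z. Zhang. Explicit folded Reed--Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. In \emph{ACM Symposium on Theory of Computing}, 2025.

\bibitem{AHS} V. Ashvinkumar, M. Habib, and S. Srivastava. Algorithmic improvements to list decoding of folded Reed--Solomon codes. arXiv:2508.12548.

\bibitem{DS} M. Domokos and E. Szab\'o. Helly dimension of algebraic groups. \emph{Journal of the London Mathematical Society}, 84, 2011. arXiv:0911.0404.

\bibitem{LLL} A. K. Lenstra, H. W. Lenstra, Jr., and L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Mathematische Annalen}, 261, 1982.

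\bibitem{Cygan} M. Cygan, F. V. Fomin, \L. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. \emph{Parameterized Algorithms}. Springer, 2015.

\bibitem{IQS} G. Ivanyos, Y. Qiao, and K. V. Subrahmanyam. Constructive non-commutative rank computation is in deterministic polynomial time. \emph{Computational Complexity}, 27, 2018. arXiv:1512.03531.

\bibitem{KR} S. Khot and O. Regev. Vertex cover might be hard to approximate to within $2-\varepsilon$. \emph{Journal of Computer and System Sciences}, 74, 2008.

\bibitem{KM} Karthik C. S. and D. Minzer. Improved multilayered PCPs and hypergraph vertex cover. arXiv:2609.06775.

\bibitem{VC} OpenAI. The factor-two hardness threshold for vertex cover. Preprint, \texttt{github.com/openai/math}, September 2026.

\end{thebibliography}

\end{document}
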